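# One-pass Inference for Function-on-Function Regression with Feedback: Optimal Intervals without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stream of functional pairs, each predictor may depend on all earlier responses. We study pointwise inference for the coefficient surface when this dependence is unknown, the errors are martingale differences, and the response is observed at the target point. We propose a one-pass estimator that gives every observation the weight $+1$ or $-1$. For sub-Gaussian errors and known bounds on the noise and the slope, it yields finite-sample intervals that are valid for every such stream. Under a conditional small-ball assumption on the predictors, we determine the minimax length up to constants. If the Gram operator, regularized at a level $\lambda\in[\sqrt n,n]$, has log-determinant of order at most $\lambda$, this length is that of an independent sample of size $(n/\lambda)^2$. Feedback therefore costs only a constant up to $\lambda\asymp\sqrt n$. When the log-determinant is $o_P(\sqrt n)$, the studentized estimator is asymptotically standard normal around the true coefficient, under moment and nondegeneracy conditions. No mixing, eigenvalue decay or bias condition is needed. The results cover functional autoregressions with unit roots.

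## 1 Introduction

Curves recorded in sequence rarely form an independent sample. In function-on-function regression the response and the predictor are objects of the same kind, so today's response often enters tomorrow's predictor. The predictors may then drift, have unit roots, or follow a feedback rule unknown to the analyst.

Much of the inferential theory for this model concerns independent data. Sun et al. (2018) studied estimation in a tensor-product reproducing kernel Hilbert space (RKHS). Dette and Tang (2024) constructed confidence regions under a simultaneous diagonalization condition and additional smoothness of the slope. For streams, Xie et al. (2026) developed an online bootstrap for scalar responses, and Jiang, Liu and Sang (2026) extended it to coefficient surfaces. The latter work, which is our starting point, assumes independent pairs and polynomial eigenvalue decay. Its intervals cover the true surface under a further condition on the bias, and it leaves dependent streams open. Weakly dependent functional data were treated by Kutta et al. (2022) and Cui and Zhou (2022), and prediction in stationary functional autoregression by Mas and Roche (2026).

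Feedback has mainly been studied in finite dimensions. Least squares is asymptotically normal when the Gram matrix stabilizes (Lai and Wei, 1982), and Shen et al. (2026) weakened this to stability in the target direction. Online debiasing uses predictable weights instead (Deshpande et al., 2018), and is optimal up to logarithmic factors in fixed dimension under further conditions (Khamaru et al., 2025). Self-normalized confidence ellipsoids need no stability (Abbasi-Yadkori et al., 2011). However, they inflate each interval by the square root of a log-determinant, which for power-law spectra is a power of $n$. Relative to the realized Gram matrix, a dimension-dependent loss is unavoidable (Lattimore, 2023). We ask whether any loss remains when each predictor contains some fresh randomness, and the benchmark is an independent sample with that much variability.

We obtain three main results.

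1. **A one-pass procedure.** For sub-Gaussian martingale difference errors and known noise and slope bounds, it has finite-sample coverage with no assumption on the predictors. A second interval needs no such bounds. It has asymptotically exact coverage for every fixed surface in the RKHS, under small-ball, growth and error-moment conditions.
2. **The price of feedback.** Under the small-ball condition, the minimax length is that of an independent sample of size $(n/\lambda)^2$, where $\lambda\ge\sqrt n$ measures the growth of the design. The lower bound holds for every bounded linear functional and every nondegenerate Gaussian covariance, and it applies to offline procedures. Our interval attains it without knowing $\lambda$ or the covariance.
3. **Functional autoregression.** Under moment and nondegeneracy conditions on the innovations, the normal approximation holds uniformly over compact sets of kernels with spectral radius at most $1+o(n^{-1/2})$. Some restriction is necessary. In a bivariate Gaussian autoregression with unknown innovation covariance and explosive roots allowed, no estimator is consistent at all parameter values.

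Section 2 describes the procedure and Section 3 states its properties. Section 4 treats autoregressions, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

## 2 Methodology

### 2.1 Model and problem setup

Consider
$$
Y_i(t)=\int_0^1X_i(s)\beta_0(t,s)\,ds+\varepsilon_i(t),\qquad i=1,\dots,n,
$$
with $X_i\in L^2[0,1]$ and $\beta_0\in\mathcal H=\mathcal H_{\mathcal T}\otimes\mathcal H_{\mathcal S}$. Both factors are the Sobolev RKHS $H^m[0,1]$, $m\ge1$. Unmarked norms and inner products are those of $\mathcal H_{\mathcal S}$, whose kernel is $K_{\mathcal S}$. For a positive operator $A$, write $\|v\|_A^2=\langle v,Av\rangle$.

Fix a point $t$ at which the responses are observed, and put
$$
y_i=Y_i(t),\quad \varepsilon_i=\varepsilon_i(t),\quad b=\beta_0(t,\cdot),\quad \eta_i=\int_0^1X_i(s)K_{\mathcal S}(s,\cdot)\,ds .
$$
Then
$$
y_i=\langle b,\eta_i\rangle+\varepsilon_i. \tag{1}
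$$
The target is $\theta=\langle f,b\rangle$ for a given nonzero $f\in\mathcal H_{\mathcal S}$. The choice $f=K_{\mathcal S}(s,\cdot)$ gives $\theta=\beta_0(t,s)$.

Throughout, $(\mathcal F_i)_{i\ge0}$ is a filtration such that $X_i$ is $\mathcal F_{i-1}$-measurable, $y_i$ is $\mathcal F_i$-measurable, and $\mathbb E(\varepsilon_i\mid\mathcal F_{i-1})=0$. Thus $X_i$ may depend in any way on earlier predictors, earlier responses and external randomness. The horizon $n$ is known.

### 2.2 An online sign-balancing estimator

For $\lambda\in[\sqrt n,n]$, define $\tau=\lambda^2/n$ and
$$
S_i=\sum_{k\le i}\eta_k\otimes\eta_k,\qquad Q_i=(I+S_i/\lambda)^{-1},\qquad L_i(\lambda)=\log\det(I+S_i/\lambda).
$$
With $\ell_i=\|\eta_i\|^2_{Q_{i-1}}/\lambda$, these quantities obey the recursions
$$
Q_i=Q_{i-1}-\frac{Q_{i-1}\eta_i\otimes Q_{i-1}\eta_i}{\lambda(1+\ell_i)},\qquad L_i=L_{i-1}+\log(1+\ell_i). \tag{2}
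$$

We choose signs $c_i$, without looking at $y_i$, so that $\sum_ic_i\eta_i$ is close to a large multiple of $f$. Starting from $r_0=0$, and with $\operatorname{sign}(0)=1$, set
$$
\begin{aligned}
v_i&=Q_{i-1}r_{i-1}, & c_i&=-\operatorname{sign}\langle v_i,\eta_i\rangle,\\
g_i&=\tau+\frac{|\langle v_i,\eta_i\rangle|}{1+\ell_i}, & a_i&=\Big(\frac{|\langle v_i,f\rangle|}{g_i}+\frac{\|f\|}{\sqrt\tau}\Big)^{-1},\\
r_i&=r_{i-1}+c_i\eta_i-a_if .
\end{aligned} \tag{3}
$$
The sign pushes the imbalance $r_{i-1}$ toward zero, and the room so gained is spent on a step of size $a_i$ along $f$.

Let $J_n=\sum_ia_i$, and let $\tilde b=\lambda^{-1}Q_n\sum_iy_i\eta_i$ be the ridge estimator. We estimate $\theta$ by
$$
\hat\theta=J_n^{-1}\Big(\sum_{i=1}^nc_iy_i-\langle r_n,\tilde b\rangle\Big).
$$
Since $\sum_ic_i\eta_i=J_nf+r_n$,
$$
J_n(\hat\theta-\theta)=\sum_{i=1}^nc_i\varepsilon_i+\langle r_n,b-\tilde b\rangle. \tag{4}
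$$
The first term is a martingale. Because $c_i^2=1$, its quadratic variation is that of $\sum_i\varepsilon_i$, whatever the predictors do. For this reason the Gram operator need not stabilize.

The ingredients have precedents. So and Shin (1999) used sign instruments in scalar autoregression, and Deshpande et al. (2018) corrected a pilot estimator with predictable weights. The greedy choice of signs is that of balancing games and approachability (Spencer, 1977; Blackwell, 1956). What we add is the rule for $a_i$ and the metric $Q_i$, which together give the optimal length with no loss from the dimension.

### 2.3 Online confidence intervals

Given bounds $\sigma$ on the noise and $B$ on $\|b\|$, let $\mathrm{CI}(\lambda,\delta)$ be the interval centered at $\hat\theta$ with half-width
$$
\frac1{J_n}\left[\sigma\sqrt{2n\log(4/\delta)}+\|r_n\|_{Q_n}\left\{B+\sigma\sqrt{\frac{L_n(\lambda)+2\log(2/\delta)}{\lambda}}\right\}\right]. \tag{5}
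$$
Without such bounds, take $\lambda=\sqrt n$ and use
$$
\mathrm{CI}^{\mathrm N}=\Big[\hat\theta\pm z_{1-\delta/2}\,\hat\sigma\sqrt n/J_n\Big],\qquad \hat\sigma^2=\frac1n\sum_i\big(y_i-\langle\tilde b,\eta_i\rangle\big)^2 .
$$
No second pass is needed, since $n\hat\sigma^2=\sum_iy_i^2-\langle\tilde b,\sum_iy_i\eta_i\rangle-\lambda\|\tilde b\|^2$.

**Algorithm 1.** Initialize $Q_0=I$, $L_0=0$ and $r_0=0$. For $i=1,\dots,n$:

1. Compute $\eta_i$ and apply (2) and (3).
2. Update the running sums of $a_i$, $c_iy_i$, $y_i\eta_i$ and $y_i^2$.
3. Discard $(X_i,Y_i)$.

The recursion (3) does not involve the response, so one run for a given $s$ serves every $t$. For a fixed $\lambda$, intervals at all $(t,s)$ require four stored functions of two variables and two curves. The operator $Q_i$ is one of the four: in this model it is no larger than the coefficient surface itself.

### 2.4 Online selection of the tuning parameter

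Run Algorithm 1 in parallel for $\lambda_j=2^j\sqrt n\le n$, $j\ge0$, and report
$$
\mathrm{CI}^{\mathrm A}=\bigcap_j\mathrm{CI}(\lambda_j,2^{-j-1}\delta).
$$

## 3 Theoretical properties

### 3.1 Finite-sample coverage and length

**Assumption 1.** For known $\sigma,B>0$, we have $\|b\|\le B$ and $\mathbb E(e^{u\varepsilon_i}\mid\mathcal F_{i-1})\le e^{\sigma^2u^2/2}$ for all $i$ and all $u\in\mathbb R$.

**Assumption 2.** There are $p>0$ and a bounded positive operator $\Gamma$ such that, almost surely, for all $i$ and all $v\in\mathcal H_{\mathcal S}$,
$$
\mathbb P\big(|\langle v,\eta_i\rangle|\ge\|v\|_\Gamma\mid X_1,\dots,X_{i-1}\big)\ge p .
$$

**Remark 1.** Assumption 2 is the one-step martingale small-ball condition of Simchowitz et al. (2018). The procedure uses neither $\Gamma$ nor $p$. The conditioning is on past predictors only, so the fresh randomness in $X_i$ may be the previous regression error.

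Our benchmark is the modulus of continuity (cf. Donoho, 1994)
$$
\omega_f(N)=\langle f,(I+N\Gamma)^{-1}f\rangle^{1/2}=\sup\{\langle f,h\rangle:\|h\|^2+N\|h\|_\Gamma^2\le1\}. \tag{6}
$$
As the results below confirm, it is the optimal order of length for $N$ independent Gaussian observations with covariance proportional to $\Gamma$.

**Theorem 3.1 (Coverage and length).** Let $\sqrt n\le\lambda\le n$ and $0<\delta<1$, and suppose Assumption 1 holds.

(i) $\mathbb P\{\theta\in\mathrm{CI}(\lambda,\delta)\}\ge1-\delta$.

(ii) If Assumption 2 also holds and $\log(4/\delta)\le M\lambda^2/n$, then
$$
\mathbb P\big\{|\mathrm{CI}(\lambda,\delta)|>C(\sigma+B)\,\omega_f(n^2/\lambda^2),\ \ L_n(\lambda)\le M\lambda\big\}\le e^{-pn/8}, \tag{7}
$$
where $C$ depends only on $p$, $M$ and $\|\Gamma\|$.

**Corollary 3.2 (Adaptation).** Under Assumption 1, $\mathrm{CI}^{\mathrm A}$ has coverage at least $1-\delta$. Under Assumptions 1 and 2, it satisfies (7) for every $\lambda\in[\sqrt n,n]$ and $M>0$, with $C$ depending also on $\delta$.

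**Remark 2.** For simultaneous inference at $G$ points $(t,s)$, at each of which the assumptions hold, use the level $\delta/G$ and $\lambda=\{n\log(4G/\delta)\}^{1/2}\le n$. Theorem 3.1 then gives lengths of order $\omega_f\{n/\log(4G/\delta)\}$.

The conditions on the predictors are easy to check.

**Proposition 3.3.** (i) Suppose $X_i=X_i^0+e_i$, where the $e_i$ are identically distributed, centered and square integrable, and $e_i$ is independent of $(X_i^0,X_1,\dots,X_{i-1})$. Define $\Gamma_e$ by $\|v\|_{\Gamma_e}^2=\mathbb E(\int ve_1)^2$, and suppose
$$
\mathbb E\Big(\int ve_1\Big)^4\le\kappa\|v\|_{\Gamma_e}^4\qquad\text{for all }v\in\mathcal H_{\mathcal S}. \tag{8}
$$
Then Assumption 2 holds with $\Gamma=\Gamma_e/4$ and $p=1/(4\kappa+12)$.

(ii) If $\sum_{i\le n}\mathbb E\|X_i\|_{L^2}^2=O(n^a)$ with $a\ge1$, then
$$
\mathbb EL_n(\sqrt n)=O\big(n^{(2a-1)/(4m+2)}\log n\big).
$$
This is $o(\sqrt n)$ whenever $a<m+1$.

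The drift $X_i^0$ in (i) is arbitrary. Part (ii) covers every stream with bounded second moments, however long its memory. For $m\ge2$ it also covers functional random walks.

### 3.2 Pointwise asymptotic normality

In this subsection the law of the stream, $b$ and $f$ may depend on $n$.

**Assumption 3.** For fixed $\iota,C_0,\sigma_0>0$, we have $\mathbb E(|\varepsilon_i|^{2+\iota}\mid\mathcal F_{i-1})\le C_0$, and $n^{-1}\sum_i\mathbb E(\varepsilon_i^2\mid\mathcal F_{i-1})\to\sigma_0^2$ in probability.

**Theorem 3.4 (Normal approximation).** Let $\lambda=\sqrt n$. Suppose Assumption 3 holds, and Assumption 2 holds with a fixed $p$ and a fixed injective $\Gamma$. Suppose also that $L_n(\sqrt n)=o_P(\sqrt n)$ and that $b$ stays in a compact subset of $\mathcal H_{\mathcal S}$. Then
$$
\frac{J_n(\hat\theta-\theta)}{\hat\sigma\sqrt n}\ \xrightarrow{d}\ N(0,1),\qquad |\mathrm{CI}^{\mathrm N}|=O_P\{\omega_f(n)\}.
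$$

**Remark 3.** The statistic is centered at $\theta$ itself, and the theorem applies to every fixed $\beta_0\in\mathcal H$. In particular it covers independent pairs with a nondegenerate predictor of bounded kurtosis and an independent error satisfying Assumption 3 at $t$. Even in that case, it uses none of the conditions on eigenvalues, coefficient decay, spectral scores or bias imposed by Jiang, Liu and Sang (2026).

### 3.3 Lower bounds

Let $\mathcal P_n(\lambda)$ be the set of laws of the stream that satisfy Assumptions 1 and 2 with given $(\sigma,B,\Gamma,p)$, and for which $\mathbb EL_n(\lambda)\le M\lambda$. By Corollary 3.2 and Markov's inequality, $|\mathrm{CI}^{\mathrm A}|=O_P\{\omega_f(n^2/\lambda^2)\}$ uniformly on this class.

**Theorem 3.5 (The price of feedback).** Let $\Gamma$ be injective, and let it be the covariance operator of $\eta$ for some centered Gaussian predictor in $L^2$. Let $\delta\le1/5$, $p\le0.3$ and $M\ge M_0$, where $M_0$ depends only on $\Gamma$. There is $c>0$, depending only on $(\sigma,B,\Gamma)$, with the following property for all $n$, $\lambda\in[\sqrt n,n]$ and $f\ne0$.

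Any interval $\mathrm{CI}$ based on $\{(X_i,Y_i)\}_{i\le n}$ with coverage at least $1-\delta$ on $\mathcal P_n(\lambda)$ satisfies
$$
\sup_{P\in\mathcal P_n(\lambda)}P\big\{|\mathrm{CI}|\ge c\,\omega_f(n^2/\lambda^2)\big\}\ge\frac1{10}.
$$
For $\lambda=\sqrt n$, the same holds with $\mathcal P_n(\lambda)$ replaced by its subclass of independent Gaussian samples.

**Remark 4.** The minimax length is therefore of order $\omega_f(n^2/\lambda^2)$. At $\lambda=\sqrt n$, unknown feedback and the one-pass restriction together cost only a constant factor. For $f$ in the range of $\Gamma^{1/2}$, we have $\omega_f(N)\asymp N^{-1/2}$ for $N\ge1$, so the length is of order $\lambda/n$. For such $f$, intervals of length $O(n^{-1/2})$ exist on $\mathcal P_n(\lambda)$ if and only if $\lambda=O(\sqrt n)$.

## 4 Autoregressive examples

Consider the functional autoregression
$$
X_i(t)=\int_0^1\beta_0(t,s)X_{i-1}(s)\,ds+e_i(t),\qquad X_0=0,\qquad Y_i=X_{i+1}.
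$$
The $e_i$ are i.i.d. centered continuous curves with a fixed law, satisfying $\mathbb E\|e_1\|_{L^2}^2<\infty$ and (8). Take $\Gamma=\Gamma_e/4$ in (6). For $0\le d\le1$, let $\mathcal B(d)$ be the set of kernels in a fixed ball of $\mathcal H$ whose integral operator has spectral radius at most $1+d$. Already $\mathcal B(0)$ allows real and complex unit roots and Jordan blocks, in unknown number and directions.

**Corollary 4.1 (Functional autoregression).** (i) If $e_1(t)$ is sub-Gaussian, then $\mathrm{CI}^{\mathrm A}$, computed with valid bounds $\sigma$ and $B$, has coverage at least $1-\delta$. Uniformly on $\mathcal B(d_n)$, its length is $O_P\{\omega_f(\min(n,d_n^{-2}))\}$.

(ii) Suppose $\Gamma_e$ is injective, $0<\mathbb E|e_1(t)|^{2+\iota}<\infty$ for some $\iota>0$, and $d_n=o(n^{-1/2})$. Then the conclusions of Theorem 3.4 hold uniformly on $\mathcal B(d_n)\cap\mathcal K$, for every compact $\mathcal K\subset\mathcal H$.

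The dependence on $d_n$ cannot be removed, even for curves confined to a two-dimensional space.

**Corollary 4.2 (Explosive roots).** Let $W_i=AW_{i-1}+G_i$ in $\mathbb R^2$, with $W_0=0$ and $G_i$ i.i.d. $N(0,\Sigma)$. The unknown parameters satisfy $\|A\|\le1+d$ and $I/4\preceq\Sigma\preceq I$, where $0<d\le1$.

For every $n$, any interval for $A_{11}$ with coverage at least $4/5$ on this model has length at least $d/100$, with probability at least $1/10$, when $A=(1+d)I$ and $\Sigma=I$. For fixed $d$, no estimator of $A_{11}$ is consistent at every parameter value.

**Remark 5.** Least squares is known to be inconsistent at repeated explosive roots (Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019). That example suggested our lower bound. Corollary 4.2 shows that, when $\Sigma$ is unknown, any estimator that is consistent there must fail at other parameter values.

## 5 Conclusion

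With martingale difference errors and predictors that satisfy a small-ball condition, pointwise inference for a coefficient surface needs neither independence nor mixing. The worst-case cost of feedback is determined by a log-determinant, and is only a constant up to the order $\sqrt n$.

Several questions remain. We have not treated serially correlated errors, or responses that cannot be evaluated at a point. The optimality is minimax and up to constants, so shorter intervals may be possible for particular streams, for instance along unit-root directions. We have not studied the procedure numerically.

## Supplementary Material: proofs

We write $L_i=L_i(\lambda)$. From (2),
$$
0\preceq Q_i\preceq Q_{i-1}\preceq I,\qquad Q_i\eta_i=\frac{Q_{i-1}\eta_i}{1+\ell_i},\qquad \|\eta_i\|_{Q_i}^2=\frac{\lambda\ell_i}{1+\ell_i}\le\lambda\log(1+\ell_i). \tag{9}
$$
Put $U_i=\sum_{k\le i}\varepsilon_k\eta_k$ and $q_i=\|U_i\|_{Q_i}^2/\lambda$. Since $b-\tilde b=Q_n(b-U_n/\lambda)$,
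$$
\|b-\tilde b\|_{Q_n^{-1}}\le\|b\|_{Q_n}+\sqrt{q_n/\lambda},\qquad |\langle r_n,b-\tilde b\rangle|\le\|r_n\|_{Q_n}\|b-\tilde b\|_{Q_n^{-1}}. \tag{10}
$$

### S.1 Three lemmas on the recursion

**Lemma S.1.** For every sequence of predictors and every $i\le n$,
$$
\|r_i\|_{Q_i}^2\le4\lambda^2+2\lambda L_i .
$$

*Proof.* By (3), $a_i|\langle v_i,f\rangle|\le g_i$ and $a_i^2\|f\|^2\le\tau$. Expand
$$
\|r_i\|_{Q_i}^2=\|r_{i-1}-a_if\|_{Q_i}^2+2c_i\langle r_{i-1},Q_i\eta_i\rangle-2a_ic_i\langle f,Q_i\eta_i\rangle+\|\eta_i\|_{Q_i}^2 .
$$
Since $Q_i\preceq Q_{i-1}\preceq I$, the first term is at most $\|r_{i-1}\|_{Q_{i-1}}^2+2g_i+\tau$. By (9), the second equals $-2(g_i-\tau)$. The third is at most $\tau+\|\eta_i\|_{Q_i}^2$. Hence
$$
\|r_i\|_{Q_i}^2\le\|r_{i-1}\|_{Q_{i-1}}^2+4\tau+2\lambda\log(1+\ell_i).
$$
Sum over $i$ and use $n\tau=\lambda^2$. ∎

**Lemma S.2.** Suppose Assumption 2 holds. Let $u_i$ be a function of $X_1,\dots,X_{i-1}$, and let $\mathcal I=\{i\le n:|\langle u_i,\eta_i\rangle|\ge\|u_i\|_\Gamma\}$. Outside an event of probability at most $e^{-pn/8}$, the inequality $L_n\le Mn$ implies
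$$
\sum_{i\in\mathcal I}\frac1{1+\ell_i}\ge\frac{pn}2e^{-2M/p}.
$$

*Proof.* Successive conditioning gives $\mathbb E2^{-|\mathcal I|}\le(1-p/2)^n$. Thus
$$
\mathbb P(|\mathcal I|<pn/2)\le2^{pn/2}e^{-pn/2}\le e^{-pn/8}.
$$
By the arithmetic–geometric mean inequality, the sum is at least $|\mathcal I|e^{-L_n/|\mathcal I|}$, which increases with $|\mathcal I|$. ∎

**Lemma S.3.** Suppose Assumption 2 holds. Outside an event of probability at most $e^{-pn/8}$, the inequality $L_n\le M\lambda$ implies
$$
J_n\ge c\lambda/\omega_f(n^2/\lambda^2),
$$
where $c>0$ depends only on $p$, $M$ and $\|\Gamma\|$.

*Proof.* Let $N=n^2/\lambda^2\ge1$ and $\omega=\omega_f(N)$, so that $\lambda=\tau\sqrt N$ and $\tau\ge1$. Since $Q_{i-1}^2\preceq Q_{i-1}$, Lemma S.1 gives $\|v_i\|\le\sqrt{4+2M}\,\lambda$. By (6),
$$
|\langle v_i,f\rangle|\le\omega\big(\|v_i\|+\sqrt N\|v_i\|_\Gamma\big)\le\sqrt{4+2M}\;\omega\sqrt N\,(\tau+\|v_i\|_\Gamma).
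$$
Also $\|f\|\le\omega\sqrt{1+N\|\Gamma\|}\le\omega\sqrt N\sqrt{1+\|\Gamma\|}$.

The vector $v_i$ depends only on $X_1,\dots,X_{i-1}$, so Lemma S.2 applies with $u_i=v_i$. For $i\in\mathcal I$ we have $g_i\ge(\tau+\|v_i\|_\Gamma)/(1+\ell_i)$, and therefore
$$
a_i^{-1}\le C\omega\sqrt N(1+\ell_i).
$$
All $a_i$ are positive and $L_n\le M\lambda\le Mn$. Lemma S.2 thus gives $J_n\ge cn/(\omega\sqrt N)=c\lambda/\omega$. ∎

### S.2 Proofs of Theorem 3.1 and Corollary 3.2

The signs $c_i$ are $\mathcal F_{i-1}$-measurable. Hence, with probability at least $1-\delta/2$,
$$
\Big|\sum_ic_i\varepsilon_i\Big|\le\sigma\sqrt{2n\log(4/\delta)}.
$$
The self-normalized inequality of Abbasi-Yadkori et al. (2011, Theorem 1) applies to predictable regressors and conditionally $\sigma$-sub-Gaussian errors. It states that, with probability at least $1-\delta/2$,
$$
q_n=\langle U_n,(\lambda I+S_n)^{-1}U_n\rangle\le\sigma^2\{L_n+2\log(2/\delta)\}.
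$$
It is stated in finite dimensions. For fixed $n$ it extends to $\mathcal H_{\mathcal S}$, since both sides converge along increasing finite-dimensional projections. Combining the two bounds with (4), (10) and $\|b\|_{Q_n}\le B$ proves (i).

Under the conditions of (ii), $n\log(4/\delta)\le M\lambda^2$ and $\log(2/\delta)\le M\lambda$. On $\{L_n\le M\lambda\}$, Lemma S.1 therefore bounds the bracket in (5) by $C(\sigma+B)\lambda$. Lemma S.3 gives (7).

The coverage of $\mathrm{CI}^{\mathrm A}$ follows from a union bound. Given $\lambda$, choose $\lambda_j\in(\lambda/2,\lambda]$. Since $\log(1+2x)\le2\log(1+x)$, the inequality $L_n(\lambda)\le M\lambda$ implies $L_n(\lambda_j)\le4M\lambda_j$. Moreover,
$$
\log(2^{j+3}/\delta)\le C_\delta4^j=C_\delta\lambda_j^2/n .
$$
Apply (ii) at $\lambda_j$ with the constant $\max(4M,C_\delta)$, and use that $\omega_f$ is nonincreasing. ∎

### S.3 Proof of Proposition 3.3

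(i) We may assume $s=\|v\|_{\Gamma_e}>0$. Let $Z,Z'$ be independent copies of $\int ve_1$. Then $\mathbb E(Z-Z')^2=2s^2$ and $\mathbb E(Z-Z')^4\le(2\kappa+6)s^4$. The Paley–Zygmund inequality gives
$$
\mathbb P(|Z-Z'|\ge s)\ge\frac1{2\kappa+6}.
$$
On this event, for any real $x$, one of $|x+Z|$ and $|x+Z'|$ is at least $s/2$. Hence $\mathbb P(|x+Z|\ge s/2)\ge1/(4\kappa+12)$. Condition on $(X_i^0,X_1,\dots,X_{i-1})$ and take $x=\int vX_i^0$.

(ii) We first record a general bound. Suppose that all $\eta_i-\eta_i'$ lie in one subspace of dimension $k$, and define $S_n'$ and $L_n'$ from the $\eta_i'$. The quadratic forms of $S_n$ and $S_n'$ agree on the orthogonal complement of that subspace. By the min–max principle, the $(j+k)$th eigenvalue of $S_n$ is at most the $j$th eigenvalue of $S_n'$. Therefore
$$
L_n\le k\log(1+\operatorname{tr}S_n/\lambda)+L_n',\qquad L_n'\le\lambda^{-1}\sum_i\|\eta_i'\|^2. \tag{11}
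$$

Let $(\mu_j,\psi_j)$ be the eigenpairs of $K_{\mathcal S}$ on $L^2$. Then $\mu_j=O(j^{-2m})$, and
$$
\eta_i=\sum_j\mu_j\langle X_i,\psi_j\rangle_{L^2}\,\psi_j,\qquad \|\eta_i\|^2=\sum_j\mu_j\langle X_i,\psi_j\rangle_{L^2}^2 .
$$
Let $\eta_i'$ be the part with $j>k$. By (11) and Jensen's inequality,
$$
\mathbb EL_n(\sqrt n)\le Ck\log n+Ck^{-2m}n^{a-1/2}.
$$
Take $k=\lceil n^{(2a-1)/(4m+2)}\rceil$. ∎

### S.4 Proof of Theorem 3.4

Since $c_i^2=1$, Assumption 3 and the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) give
$$
n^{-1/2}\sum_ic_i\varepsilon_i\xrightarrow{d}N(0,\sigma_0^2).
$$
Lemma S.1 gives $\|r_n\|_{Q_n}=O_P(\sqrt n)$. By (10), the remainder in (4) is $o_P(\sqrt n)$ once we show that $q_n=o_P(\sqrt n)$ and $\|b\|_{Q_n}=o_P(1)$.

*The term $q_n$.* The operator $Q_i$ is $\mathcal F_{i-1}$-measurable, so (9) gives
$$
\mathbb E(q_i\mid\mathcal F_{i-1})\le q_{i-1}+C\log(1+\ell_i).
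$$
For $x>0$, the index $T=\max\{i\le n:L_i\le x\}$ is a stopping time, because $L_{i+1}$ is $\mathcal F_i$-measurable. Thus $\mathbb Eq_T\le Cx$, and
$$
\mathbb P(q_n>\epsilon\sqrt n)\le\mathbb P(L_n>x)+\frac{Cx}{\epsilon\sqrt n}.
$$
Take $x=\epsilon'\sqrt n$, let $n\to\infty$, and then let $\epsilon'\to0$.

*The term $\|b\|_{Q_n}$.* Let $u_i=Q_{i-1}b$. Summing (2) gives
$$
\sum_i\frac{\langle u_i,\eta_i\rangle^2}{1+\ell_i}=\lambda\big(\|b\|^2-\|b\|_{Q_n}^2\big)\le\sqrt n\,\|b\|^2 .
$$
By Lemma S.2, with probability tending to one there is an index $i$ with $\|u_i\|_\Gamma^2\le C\|b\|^2/\sqrt n$. For this index, (6) yields
$$
\|b\|_{Q_n}^2\le\langle b,u_i\rangle\le\omega_b(\sqrt n)\big(\|u_i\|^2+\sqrt n\|u_i\|_\Gamma^2\big)^{1/2}\le C\|b\|\,\omega_b(\sqrt n).
$$
Since $\Gamma$ is injective, $\omega_b(N)\downarrow0$ as $N\to\infty$ for every $b$. The convergence is uniform on compact sets by Dini's theorem.

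*Studentization.* By (10) and the two steps above,
$$
\sum_i\langle b-\tilde b,\eta_i\rangle^2\le\lambda\|b-\tilde b\|_{Q_n^{-1}}^2=o_P(\sqrt n).
$$
The martingale differences $\varepsilon_i^2-\mathbb E(\varepsilon_i^2\mid\mathcal F_{i-1})$ are bounded in $L^{1+\iota/2}$, so their average tends to zero in probability. Hence $\hat\sigma^2\to\sigma_0^2$ in probability, and the normal limit follows. The bound on the length follows from Lemma S.3. ∎

### S.5 Proofs of Theorem 3.5 and Corollary 4.2

Fix $1<\rho\le2$. Let $P$ be the law of
$$
W_i=\rho W_{i-1}+G_i,\qquad W_0=0,
$$
where the $G_i$ are i.i.d. $N(0,I_2)$. For $\varphi\in[0,\pi)$ and $u=(\cos\varphi,\sin\varphi)^\top$, let $P_\varphi$ be the law of the Gaussian autoregression started at zero with coefficient and innovation covariance
$$
A_\varphi=\rho I-(\rho-\rho^{-1})uu^\top,\qquad \Sigma_\varphi=I-(1-\rho^{-2})uu^\top .
$$
These are laws of the entire infinite path. Put $\bar P=\pi^{-1}\int_0^\pi P_\varphi\,d\varphi$.

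**Lemma S.4.** The total variation distance between $P$ and $\bar P$ is less than $1/3$.

*Proof.* Under $P$,
$$
\xi=\sqrt{\rho^2-1}\,\lim_i\rho^{-i}W_i=\sqrt{\rho^2-1}\sum_{k\ge1}\rho^{-k}G_k\sim N(0,I_2).
$$
Condition this Gaussian process on $u^\top\xi=0$. The coordinate orthogonal to $u$ is independent of $u^\top\xi$ and keeps its law. For $w_i=u^\top W_i$, given the path up to time $i-1$, the constraint reads
$$
\sum_{k\ge0}\rho^{-k}u^\top G_{i+k}=-\rho w_{i-1}.
$$
The sum has variance $(1-\rho^{-2})^{-1}$, and its covariance with $u^\top G_i$ is one. So $u^\top G_i$ has conditional mean $-(\rho-\rho^{-1})w_{i-1}$ and conditional variance $\rho^{-2}$. The conditioned law is therefore $P_\varphi$.

It follows that $P$ and $\bar P$ have the same conditional law given $\xi$. Under $P_\varphi$, the vector $\xi$ is standard normal on the line orthogonal to $u$. Thus $\xi$ is rotation invariant under both $P$ and $\bar P$, and $|\xi|$ has the respective densities $xe^{-x^2/2}$ and $\sqrt{2/\pi}\,e^{-x^2/2}$. They cross at $x=\sqrt{2/\pi}$, so the distance equals
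$$
2\Phi\big(\sqrt{2/\pi}\big)-1-\big(1-e^{-1/\pi}\big)=0.302\ldots\qquad∎
$$

**Lemma S.5.** Suppose a parameter equals $\theta_0$ under $P$ and
$$
\theta_0+\Delta\cos(\varphi-\varphi_1)\cos(\varphi-\varphi_2)
$$
under $P_\varphi$. Let $\mathrm{CI}$ be a function of the path and of independent variables with a fixed law. If it has coverage at least $4/5$ under $P$ and under every $P_\varphi$, then $P(|\mathrm{CI}|\ge|\Delta|/100)\ge1/10$.

*Proof.* Each cosine is smaller than $\sin(\pi/30)$ in absolute value on a fraction $1/15$ of $[0,\pi)$, and $\sin^2(\pi/30)>1/100$. Let $E$ be the event that $\mathrm{CI}$ contains a point at distance at least $|\Delta|/100$ from $\theta_0$. Then $\bar P(E)\ge\frac{13}{15}\cdot\frac45$. By Lemma S.4,
$$
P(E,\ \theta_0\in\mathrm{CI})\ge\tfrac{52}{75}-\tfrac13-\tfrac15>\tfrac1{10}.\qquad∎
$$

**Proof of Corollary 4.2.** Take $\rho=1+d$. The laws $P$ and $P_\varphi$ belong to the model, and
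$$
(A_\varphi)_{11}=\rho-(\rho-\rho^{-1})\cos^2\varphi,\qquad \rho-\rho^{-1}\ge d .
$$
Lemma S.5 gives the first claim. If $\hat A_{11}$ were consistent everywhere, the event $\{|\hat A_{11}-\rho|>d/200\}$ would have $P$-probability tending to zero. By Fatou's lemma, its $\bar P$-probability would have lower limit at least $13/15$. This contradicts Lemma S.4. ∎

**Proof of Theorem 3.5.** We use response curves and surfaces that are constant in the response argument, so it suffices to construct laws for (1). Let $N=n^2/\lambda^2$, $\omega=\omega_f(N)$, $\Lambda=4\Gamma$ and
$$
h=(I+N\Gamma)^{-1}f/\omega .
$$
Then $\langle f,h\rangle=\omega$ and $\|h\|^2+N\|h\|_\Gamma^2=1$. In particular $\|h\|\le1$, and $s=\|h\|_\Lambda$ satisfies $0<s\le2\lambda/n$.

Put $h_1=h/s$. Choose $h_2$ in the span of the two leading eigenvectors of $\Gamma$ so that $\langle h_1,\Lambda h_2\rangle=0$ and $\|h_2\|_\Lambda=1$. If $\nu_2$ is the second eigenvalue of $\Gamma$, then $s\|h_2\|\le\nu_2^{-1/2}$. Define $\rho>1$ by
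$$
\rho-\rho^{-1}=c_*s,\qquad c_*=\min\Big\{\frac12,\ \frac{B}{\sigma(1+\nu_2^{-1/2})}\Big\}.
$$
Then $\rho-1\le\lambda/n\le1$.

*The stream.* Let $\zeta_i$ be i.i.d. centered Gaussian vectors with covariance $\Lambda-\sum_{j=1}^2\Lambda h_j\otimes\Lambda h_j$, independent of $W$. Set
$$
\eta_i=W_{i,1}\Lambda h_1+W_{i,2}\Lambda h_2+\zeta_i,\qquad y_i=\sigma(W_{i+1,1}-\rho W_{i,1}),
$$
and let $\mathcal F_i$ be generated by $(W_k,\zeta_k)_{k\le i+1}$. Note that $\langle h_j,\eta_i\rangle=W_{i,j}$.

These $\eta_i$ come from predictors in $L^2$. Indeed, let $X$ be a Gaussian predictor whose representation $\eta$ has covariance $\Lambda$. Then $\Lambda h_j$ represents $x_j=\mathbb E(\langle h_j,\eta\rangle X)$, and $\zeta_i$ represents a copy of $X-\sum_j\langle h_j,\eta\rangle x_j$.

Under $P$, model (1) holds with $b=0$. Under $P_\varphi$, it holds with
$$
b_\varphi=-\sigma c_*\cos\varphi\,(h\cos\varphi+sh_2\sin\varphi),\qquad \|b_\varphi\|\le B .
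$$

*Membership in $\mathcal P_n(\lambda)$.* Under each of these laws, $\varepsilon_i$ is centered Gaussian, independent of $\mathcal F_{i-1}$, with variance at most $\sigma^2$. This gives Assumption 1.

Given the past predictors, $\eta_i$ is Gaussian with covariance at least $\Lambda/\rho^2\succeq\Gamma$. For standard normal $Z$ and all $x$, we have $\mathbb P(|x+Z|\ge1)\ge\mathbb P(|Z|\ge1)>0.3$. This gives Assumption 2.

Finally, $\mathbb E\operatorname{tr}S_n\le Cn^2\rho^{2n}$. By (11) with $k=2$ and $\eta_i'=\zeta_i$,
$$
\mathbb EL_n\le2\log(1+Cn^2\rho^{2n})+n\operatorname{tr}\Lambda/\lambda\le M_0\lambda,
$$
because $n\log\rho\le\lambda$ and $\lambda\ge\sqrt n$.

*Separation.* The target is zero under $P$. Under $P_\varphi$ it equals
$$
\langle f,b_\varphi\rangle=-\sigma c_*\cos\varphi\,\big(\omega\cos\varphi+s\langle f,h_2\rangle\sin\varphi\big).
$$
This has the form in Lemma S.5 with $|\Delta|\ge\sigma c_*\omega$, which proves the first assertion.

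*Independent samples.* Let $\lambda=\sqrt n$, so that $N=n$. Take $\eta_i$ i.i.d. $N(0,\Lambda)$ and independent $N(0,\sigma^2)$ errors. Compare $b=0$ with $b=c'h$, where $c'=\min(B,\sigma/3)$. Both laws lie in $\mathcal P_n(\sqrt n)$. Their Kullback–Leibler divergence is
$$
\frac{nc'^2\|h\|_\Lambda^2}{2\sigma^2}\le\frac29,
$$
so by Pinsker's inequality their total variation distance is at most $1/3$. Under $b=0$, the interval therefore contains both $0$ and $c'\omega$ with probability at least $1-2\delta-1/3>1/10$. ∎

### S.6 Proof of Corollary 4.1

Take $\mathcal F_i=\sigma(e_1,\dots,e_{i+1})$. Then $\varepsilon_i=e_{i+1}(t)$, and Assumption 2 follows from Proposition 3.3(i). We claim that, uniformly on $\mathcal B(d)$ and for $\lambda\ge\sqrt n$, $n\ge2$,
$$
\mathbb EL_n(\lambda)\le C\big(nd+n^{1/6}\log n\big). \tag{12}
$$
Given (12), part (i) follows from Corollary 3.2 with $\lambda=\max(\sqrt n,nd_n)$ and Markov's inequality. Part (ii) follows by applying Theorem 3.4 along arbitrary sequences of kernels, since $\beta_0\mapsto\beta_0(t,\cdot)$ is continuous from $\mathcal H$ to $\mathcal H_{\mathcal S}$.

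To prove (12), let $A$ be the integral operator of $\beta_0$ on $L^2$. Its Hilbert–Schmidt norm is at most a constant $R$ on $\mathcal B(d)$. By Weyl's inequality, the squared moduli of its eigenvalues sum to at most $R^2$. The real invariant subspace $V$ belonging to the eigenvalues of modulus greater than $1/2$ therefore has dimension $k\le4R^2$. The compression $A'$ of $A$ to $V^\perp$ has Hilbert–Schmidt norm at most $R$ and spectral radius at most $1/2$.

We use Carleman's inequality (Dunford and Schwartz, 1963, Section XI.6). For a Hilbert–Schmidt operator $T$ with eigenvalues $w_l\ne1$, counted with algebraic multiplicity, it states that
$$
\|(I-T)^{-1}\|\prod_l|(1-w_l)e^{w_l}|\le\exp\{(1+\|T\|_{\mathrm{HS}}^2)/2\}.
$$
Also $|(1-w)e^w|\ge e^{-2|w|^2}$ for $|w|\le2/3$. We apply these facts twice.

- Take $T=A'/z$ with $|z|=3/4$. The resolvent of $A'$ is then bounded on this circle by a constant depending only on $R$.
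- Take $T=A/z$ with $|z|=(1+d)(1+1/j)$, $j\ge1$. Each of the $k$ large eigenvalues contributes a factor of at least $1/\{e(j+1)\}$, so the resolvent of $A$ is at most $C(j+1)^k$ on this circle.

Cauchy's formula now gives
$$
\|A'^j\|\le C(3/4)^j,\qquad \|A^j\|\le C(j+1)^k(1+d)^j,
$$
with $C$ depending only on $R$.

The projection $X_i'$ of $X_i$ on $V^\perp$ is an autoregression with operator $A'$, so $\sum_i\mathbb E\|X_i'\|_{L^2}^2\le Cn$. Proposition 3.3(ii) with $a=1$ gives $\mathbb EL_n'\le Cn^{1/6}\log n$. Moreover,
$$
\mathbb E\operatorname{tr}S_n\le Cn^{2k+2}(1+d)^{2n}.
$$
Inequality (11) and Jensen's inequality yield (12). ∎

## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1–8.

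Cui, Y. and Zhou, Z. (2022). Simultaneous inference for time series functional linear regression. arXiv:2207.11392.

Deshpande, Y., Mackey, L., Syrgkanis, V. and Taddy, M. (2018). Accurate inference for adaptive linear models. *International Conference on Machine Learning*.

Dette, H. and Tang, J. (2024). Statistical inference for function-on-function linear regression. *Bernoulli*, 30, 304–331.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *The Annals of Statistics*, 22, 238–270.

Dunford, N. and Schwartz, J. T. (1963). *Linear Operators, Part II*. Interscience, New York.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Jiang, S., Liu, X. and Sang, P. (2026). Estimation and inference for one-pass streaming function-on-function regression. arXiv:2610.37189.

Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2025). Near-optimal inference in adaptive linear regression. *The Annals of Statistics*; arXiv:2107.02266.

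Kutta, T., Dierickx, G. and Dette, H. (2022). Statistical inference for the slope parameter in functional linear regression. *Electronic Journal of Statistics*, 16; arXiv:2108.07098.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Mas, A. and Roche, A. (2026). Minimax prediction in the functional autoregressive model. arXiv:2607.04823.

Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 29, 808–837.

Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. *International Conference on Machine Learning*.

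Shen, Z., Zenati, H., Kallus, N., Gretton, A., Khamaru, K. and Bibaut, A. (2026). Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

So, B. S. and Shin, D. W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory*, 15, 165–176.

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B*, 23, 68–74.

Sun, X., Du, P., Wang, X. and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. *Journal of the American Statistical Association*, 113, 1601–1611.

Xie, J., Shi, E., Sang, P., Shang, Z., Jiang, B. and Kong, L. (2026). Scalable inference in functional linear regression with streaming data. *The Annals of Statistics*, 54, 120–145.
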